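# Conservative and exact inference using SGD with a large constant step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liu, Kyrillidis and Caramanis build confidence intervals from segment averages of one stochastic gradient descent (SGD) run that resamples a fixed data set. Their theory needs a vanishing step size, although their best simulations use a large one. We ask whether a large step size can make these intervals too short, and show that asymptotically it cannot. Take any loss, convex or not, and any constant step size at which *one-pass* SGD is geometrically ergodic. Under Lipschitz and moment conditions, the intervals cover the stationary mean of one-pass SGD with at least the nominal probability. No ergodicity is assumed for the chain that runs on the data set. Replaying each segment in shuffled order measures the excess width, and gives exact intervals at twice the cost. The results apply to the true coefficients in least squares at every mean-square stable step size, and in robust regression with symmetric noise at every step size.

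## 1 Introduction

An SGD run that draws its mini batches with replacement is a resampling scheme. Li et al. [LLKC18] use this to replace the bootstrap. They cut one run into segments of length $t$, average each segment, and rescale the averages around their grand mean. For step size $\eta$, they prove that a normalized segment average has the sandwich covariance of the $M$-estimator, up to an error of order
$$\sqrt\eta+\sqrt{1/(t\eta)+t\eta^2}.$$

This bound gives no consistency when $\eta$ is constant, yet their experiments favor large constant steps. In their linear regression tables, the largest step size gives coverage between 0.949 and 0.963 at nominal level 0.95. Its intervals are also wider than the bootstrap's.

At a constant step size, both the center and the spread of the samples separate from those of the $M$-estimator. We therefore compare them with each other: *can the spread of the SGD samples understate the sampling variability of their own center?* We prove that in the limit it cannot. This holds even though the spread can be arbitrarily smaller than the sandwich.

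**Outline and main contributions:** Section 2 defines the target of inference. Section 3 contains the results.

- Theorem 1 gives the limit laws of the center and of the samples, and orders their variances. It accounts for the randomness of both the data and the algorithm, and allows any polynomial number of passes.
- Theorem 2 gives asymptotically exact intervals, using gradients only.
- Corollaries 2 and 3 verify the assumptions for robust, logistic and linear regression.

The main difficulty is that SGD on a data set has finitely supported noise and need not contract, so the usual ergodic theorems do not apply to it. We instead solve its Poisson equation to any polynomial accuracy, using only the ergodicity of one-pass SGD. Section 4 discusses earlier work, and the appendix has the proofs.

## 2 The target of inference

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical law $P_n$. For a loss $f(\theta;x)$ with $\theta\in\mathbb R^p$, and a mini batch $\xi=(x_1,\dots,x_S)$, the SGD update is
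$$F(\theta,\xi)=\theta-\frac\eta S\sum_{s=1}^S\nabla f(\theta;x_s).\tag{1}$$
Theorems 1 and 2 allow any measurable $F$ that is symmetric in $x_1,\dots,x_S$. This includes projected and proximal steps, and momentum on an enlarged state.

*One-pass SGD* draws fresh batches from $P^S$. Its kernel is $Kg(\theta)=\int g(F(\theta,\xi))\,dP^S(\xi)$. We write $\pi$ for its invariant law and $\theta_\eta$ for the mean of $\pi$.

Fix a Lipschitz function $h$, such as a coordinate or the logit of a test point. Our target is $\pi h$, the value to which the algorithm would average with unlimited data. In general $\theta_\eta$ differs from the population minimizer $\theta^\star$ [DDB20]. Section 3.3 and Appendix A give cases where they agree.

Define
$$u=\sum_{k\ge0}(K^kh-\pi h),\qquad D(\theta,\xi)=u(F(\theta,\xi))-Ku(\theta).\tag{2}$$
Thus $D(\theta,\xi)$ is the total effect on the future of using batch $\xi$ at state $\theta$. With $(\theta,\xi)\sim\pi\otimes P^S$, put
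$$\psi(x)=S\,\mathbb E[D\mid x_1=x],\qquad \sigma^2=S\,\mathbb E D^2,\qquad \gamma^2=P\psi^2.\tag{3}$$
For $h(\theta)=v^\top\theta$ these variances are quadratic forms in $v$. We write them as $v^\top\Sigma v$ and $v^\top\Gamma v$.

## 3 Statistical inference using a constant step size

Start from a fixed $\theta_0$ and iterate $\theta_j=F(\theta_{j-1},\xi_j)$. Each batch consists of $S$ indices drawn uniformly with replacement. After $b$ burn-in steps, keep $t$ steps and discard $d$ steps, and repeat this $R$ times. The $i$-th segment is $J_i=\{s_i+1,\dots,s_i+t\}$, where $s_i=b+(i-1)(t+d)$. The samples of [LLKC18] are
$$h^{(i)}=\hat h+\sqrt{\frac{St}{n}}\,\big(\bar h^{(i)}-\hat h\big),\qquad \bar h^{(i)}=\frac1t\sum_{j\in J_i}h(\theta_j),\qquad \hat h=\frac1R\sum_{i=1}^R\bar h^{(i)}.\tag{4}$$

*The interval:* Let $I(1)$ be the interval between the empirical $\alpha/2$ and $1-\alpha/2$ quantiles of the $h^{(i)}$. Let $I(c)$ be $I(1)$ dilated about $\hat h$ by the factor $c$.

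*Run length:* We keep $p$, $S$ and $\eta$ fixed and let $n\to\infty$. With $T=b+R(t+d)$, we require
$$t,R\to\infty,\quad T\le n^L,\quad \kappa_n:=\frac{n}{StR}\to\kappa<\infty,\quad\text{and either }d=0\text{ or }t/\sqrt n\to\infty.\tag{5}$$
Here $L\ge1$ is any constant, and $1/\kappa_n$ is the number of passes that are averaged.

*Shuffled replay:* For exact inference we run a second chain from $\theta_0$. In each segment it uses the same $St$ indices as the first chain, in an independent uniformly random order. At all other steps it uses the same batches. Let $\hat r$ be the sample correlation of the $R$ pairs of segment averages.

### 3.1 Theoretical guarantees

Let $W:\mathbb R^p\to[1,\infty)$ be a weight such that $\log W$ is Lipschitz and $\|\theta\|\le CW(\theta)$. Examples are $1+\|\theta\|$ and $e^{c\|\theta\|}$. Let $\ell(x)\ge1$ have all moments under $P$, and put $\ell(\xi)=\prod_s\ell(x_s)$.

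**Theorem 1.** *Assume (5) and the following conditions.*

- *$(A_1)$ Lipschitz updates: $\|F(\theta,\xi)-F(\theta',\xi)\|\le\ell(\xi)\|\theta-\theta'\|$ and $W(F(\theta,\xi))\le\ell(\xi)W(\theta)$.*
- *$(A_2)$ One-pass stability: $KW^q\le\lambda W^q+C$ for some $q>2$ and $\lambda\in(0,1)$.*
- *$(A_3)$ One-pass ergodicity: there are an invariant law $\pi$ and $\rho\in(0,1)$ such that $|K^kg-\pi g|\le C\rho^kW$ for all $k$ and all 1-Lipschitz $g$.*

*Then:*

*(a) Over the randomness of the data and the algorithm, $\sqrt n(\hat h-\pi h)\Rightarrow\mathcal N(0,\gamma^2+\kappa\sigma^2)$.*

*(b) The empirical law of the $R$ numbers $\sqrt n(h^{(i)}-\hat h)$ converges weakly in probability to $\mathcal N(0,\sigma^2)$. Its variance converges in probability to $\sigma^2$.*

*(c) The two variances are ordered:*
$$\sigma^2-\gamma^2=S\,\mathbb E\Big(D(\theta,\xi)-\frac1S\sum_{s=1}^S\psi(x_s)\Big)^2\ge0.\tag{6}$$

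Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. By (b), the endpoints of $I(1)$ are $\hat h\pm z_\alpha\sigma/\sqrt n+o_P(n^{-1/2})$. Parts (a) and (c) then give the answer to our question.

**Corollary 1.** *Assume also that $\sigma>0$. If $\kappa=0$, then*
$$\mathbb P\big(\pi h\in I(1)\big)\to2\Phi(z_\alpha\sigma/\gamma)-1\ \ge\ 1-\alpha,$$
*where the limit is 1 if $\gamma=0$. For any $\kappa$, the limiting coverage of $I(\sqrt{1+\kappa_n})$ is at least $1-\alpha$.*

The replay removes the excess coverage.

**Theorem 2.** *Under the assumptions of Theorem 1, if $\sigma>0$ then $\hat r\to\gamma^2/\sigma^2$ in probability. If also $\gamma>0$ or $\kappa>0$, then*
$$\mathbb P\Big(\pi h\in I\big(\sqrt{\max(\hat r,0)+\kappa_n}\big)\Big)\to1-\alpha.$$

*Discussion.* Assumption $(A_1)$ permits expanding updates. Assumptions $(A_2)$ and $(A_3)$ concern fresh data only. They are the kind of conclusion reached by contraction and Lyapunov analyses of one-pass SGD [DDB20, YBVE21]. We need no convexity, no Hessian and no injected noise.

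For the minimizer itself, Corollary 1 gives a dichotomy. If $\pi h=h(\theta^\star)$, the limiting coverage of $h(\theta^\star)$ is at least nominal. Otherwise it is zero, because the interval shrinks to $\pi h$. Li et al. suggested that a constant step size is enough for their procedure. Under our assumptions, with many passes, the only obstacle to this is the bias of one-pass SGD.

Equality holds in (6) for mean estimation with $0<\eta<2$, where $D$ is the centered batch mean. So the factor $S$ in (4) is the smallest one that is valid for all problems.

### 3.2 Intuitive interpretation via Rao–Blackwellization

This subsection is heuristic, and the proofs do not use it. Let $Y$ be the average of $h$ over a single pass through the data. Its variance is about $\sigma^2/n$. It depends on which points were observed and on their order, so
$$\operatorname{Var}Y=\operatorname{Var}\mathbb E[Y\mid P_n]+\mathbb E\operatorname{Var}[Y\mid P_n].$$
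Many passes average out the order. Hence $\hat h$ behaves like $\mathbb E[Y\mid P_n]$, whose variance is about $\gamma^2/n$.

A single segment, however, looks like one-pass SGD and keeps both terms. The procedure thus returns the Rao–Blackwellization of $Y$ together with the error bar of $Y$ itself. A segment and its replay share their points but not their order, so their covariance isolates the first term.

### 3.3 Robust and logistic regression

Let $X=(z,y)$, and assume $\mathbb Ee^{c\|z\|}<\infty$ for all $c$. We consider two models.

*Robust regression:* Here $y=z^\top\theta^\star+\epsilon$, where $\epsilon$ is symmetric and independent of $z$. The vector $z$ has a density that is bounded away from zero near the origin. The gradient is $z\,\chi(z^\top\theta-y)$, where $\chi$ is odd, bounded and Lipschitz. We assume $\liminf_{s\to\infty}\chi(s)>0$ and $\mathbb P(\chi(\epsilon)\ne0)>0$. The loss may be nonconvex, and $\epsilon$ need not have any moments.

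*Logistic regression:* Here $f=\log(1+e^{-yz^\top\theta})$ with $y=\pm1$. The vector $yz$ has a density that is bounded away from zero near the origin.

**Corollary 2.** *In both models, $(A_1)$–$(A_3)$ hold and $\Sigma\succ0$ for every $\eta>0$ and every $S$. In robust regression, $\theta_\eta=\theta^\star$. In logistic regression, $(\theta_\eta)_j=\theta^\star_j=0$ whenever changing the sign of $z_j$ preserves the law of $(z,y)$.*

So in robust regression the intervals are valid for the true coefficients at every step size. In logistic regression they give valid tests of such null features, with plain SGD in place of the squared risk of [LLKC18].

One might expect conservativeness to come from large steps adding noise on top of the sandwich covariance. That is what happens in least squares (Appendix A), but it is false in general.

**Proposition 1.** *In robust regression, let $z\sim\mathcal N(0,I)$ and $\chi(s)=\max(-1,\min(s,1))$. Let $\epsilon=0$ with probability $\delta\in(0,1/2]$, and $\epsilon=\pm2$ otherwise. Fix $\eta$ and $S$. Then the sandwich covariance is $(1-\delta)\delta^{-2}I$, while $\Sigma$ is bounded uniformly in $\delta$.*

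The centering in (4) is therefore essential. If the same interval is moved to the exact empirical risk minimizer, its limiting coverage can be arbitrarily close to zero.

## 4 Related work

*SGD on a fixed data set:* The closest results are [LLKC18] and the scaling limits of Negrea et al. [NYFRH22]. The latter treat the data as random and remove strong convexity. Both send the step size to zero. Pavasovic et al. [PDS23] compare the stationary laws of multi-pass and one-pass SGD through the Wasserstein distance, for quadratic and strongly convex losses. Emmanouilidis et al. [EVV26] prove a central limit theorem over epochs for a fixed finite sum, adding Gaussian perturbations to smooth the discrete noise. These works do not address the coverage of (4) at a constant step size.

*Connection with one-pass SGD:* Central limit theorems with variance $\sigma^2$ around $\pi h$ are known for strongly convex losses [DDB20, LLRW26] and for dissipative losses with a noise density [YBVE21]. The online intervals of [LLRW26] also target the stationary mean. These results use fresh data, so the variance $\gamma^2$ does not arise. The one-pass covariance for least squares is in [DB15].

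*Connection with U-statistics and sensitivity analysis:* Inequality (6) on its own is a projection inequality of a classical type [Hoe48]. Related bounds on steady-state sensitivities by long-run variances appear in [DKPP16]. Schick and Wefelmeyer [SW04] improve time averages of linear processes by U-statistics in the innovations, which is the mechanism of Section 3.2. The replay adapts the pick-freeze idea of Sobol' [Sob93]. Our contribution is to show that the two variances in (6) govern the center and the spread of one multi-pass run, without contraction or ergodicity of that run, and to correct the gap.

*Proof techniques:* We use the martingale method of [GL78] and the perturbation series of [Sch68]. Allowing a loss of regularity at each order of such a series is familiar from dynamical systems [GL06].

## 5 Discussion

Our results are asymptotic, with the dimension and the step size fixed. They do not say how large $n$ and $t$ must be when one-pass SGD mixes slowly, and short segments can still undercover. We also leave open the step sizes at which $\pi$ has infinite variance.

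## Appendix A. Exact analysis of linear regression

Let $f=\frac12(z^\top\theta-y)^2$, where $(z,y)$ has all moments. No linear model is assumed. Put $H=\mathbb Ezz^\top$, $G=\operatorname{Cov}\nabla f(\theta^\star;X)$ and $A=I-\frac\eta S\sum_sz_sz_s^\top$. Call $\eta$ *mean-square stable* if the map $\mathcal T(Q)=\mathbb E[AQA]$ on symmetric matrices has spectral radius below one. This forces $H\succ0$.

**Corollary 3.** *At every mean-square stable step size, $(A_1)$–$(A_3)$ hold and $\theta_\eta=\theta^\star$. If $C_\eta$ is the covariance of $\pi$, then*
$$\Gamma=H^{-1}GH^{-1},\qquad \Sigma-\Gamma=H^{-1}\,\mathbb E\big[(zz^\top-H)C_\eta(zz^\top-H)\big]H^{-1}.$$
*If $z\sim\mathcal N(0,I_p)$ and $y-z^\top\theta^\star$ is independent of $z$, then*
$$\Gamma=\Big(1-\frac{\eta(p+1)}{S(2-\eta)}\Big)\Sigma.$$

In particular, the uncorrected intervals become arbitrarily too wide as $\eta$ approaches the stability threshold.

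*Proof.* Let $Q=\sum_{k\ge0}\mathcal T^k(I)$ and $\|\theta\|_Q^2=\theta^\top Q\theta$. Since $\mathcal T(Q)=Q-I$, the quantity $\sup_{\|\theta\|_Q=1}\mathbb E\|A\theta\|_Q^q$ is below one at $q=2$. By continuity it is below one for some $q>2$.

Take $W=1+\|\theta\|_Q$ and $\ell=C(1+\|z\|^2+y^2)$. Then $(A_1)$ holds, and Minkowski's inequality gives $(A_2)$. Coupling two chains through their batches shows that $K$ is a strict contraction in the 2-Wasserstein distance of $\|\cdot\|_Q$. This gives $(A_3)$.

Since $\mathbb EF(\theta,\xi)-\theta^\star=(I-\eta H)(\theta-\theta^\star)$, we have $\theta_\eta=\theta^\star$. For $h=v^\top\theta$ we get $u=v^\top(\eta H)^{-1}(\theta-\theta^\star)$, and hence
$$D=-\frac1S\sum_sv^\top H^{-1}\big[(z_sz_s^\top-H)(\theta-\theta^\star)+\nabla f(\theta^\star;x_s)\big].$$
Thus $\psi=-v^\top H^{-1}\nabla f(\theta^\star;\cdot)$, and (6) gives the general formulas.

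In the Gaussian case $\mathbb E(zz^\top-I)^2=(p+1)I$, and $G$ is a multiple of $I$. Solving $C_\eta=\mathcal T(C_\eta)+\eta^2G/S$ gives $C_\eta=\eta G/(S(2-\eta)-\eta(p+1))$. Substituting into $\Sigma=G+(p+1)C_\eta$ finishes the proof. ∎

## Appendix B. Proofs

Constants $C$ depend neither on $n$ nor on the data. We use two standard facts about martingale differences [HH80].

- *Burkholder's inequality.* A sum of $k$ differences that are bounded in $L^m$, with $m>1$, has $L^m$ norm $O(k^{\max(1/2,1/m)})$.
- *The central limit theorem.* Suppose that in a triangular array the conditional variances sum to $\sigma^2+o_P(1)$, and the $q$-th absolute moments sum to $o(1)$ for some $q>2$. Then the row sums converge in law to $\mathcal N(0,\sigma^2)$.

### B.1 Proof of Theorem 1

For part (c), note that $P\psi=0$ and $\mathbb E[D\mid x_s]=\psi(x_s)/S$. So $\bar\psi=S^{-1}\sum_s\psi(x_s)$ satisfies $\mathbb E[D\bar\psi]=\mathbb E\bar\psi^2=\gamma^2/S$. Expanding the square gives (6). All these quantities are finite by Lemma 1 below. The rest of this section proves (a) and (b).

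Write $K_\xi g=g(F(\cdot,\xi))$, and let $\hat K=\int K_\xi\,dP_n^S$ be the kernel of the actual run. For $a\ge1$, put $|g|_a=\sup|g|/W^a$. For $0<\beta\le1$, let $\|g\|_{a,\beta}$ be the least $B\ge|g|_a$ such that
$$|g(\theta)-g(\theta')|\le B\,\big(W(\theta)^a+W(\theta')^a\big)\min(1,\|\theta-\theta'\|)^\beta.$$
Lowering $\beta$ does not increase this norm. Both $\|h\|_{1,1}$ and $\|W^a\|_{a,1}$ are finite. From the definition and $(A_1)$,
$$\|gg'\|_{a+a',\beta}\le4\|g\|_{a,\beta}\|g'\|_{a',\beta},\qquad \|K_\xi g\|_{a,\beta}\le\ell(\xi)^{a+1}\|g\|_{a,\beta}.\tag{7}$$
By $(A_2)$ and Jensen's inequality, $K^kW^a\le\lambda^{ka/q}W^a+C$ for $a\le q$. Together with the weak convergence in $(A_3)$, this gives $\pi W^q<\infty$.

The first lemma solves the one-pass Poisson equation. It loses regularity but keeps the weight.

**Lemma 1.** *For $1\le a<q$ and $0<\beta\le1$, there is $\beta'\in(0,\beta]$ such that $\mathcal Ug=\sum_{k\ge0}(K^kg-\pi g)$ converges absolutely in $\|\cdot\|_{a,\beta'}$, with*
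$$\|\mathcal Ug\|_{a,\beta'}\le C\|g\|_{a,\beta},\qquad (I-K)\,\mathcal Ug=g-\pi g.$$

*Proof.* Let $\|g\|_{a,\beta}\le1$ and $\Lambda\ge1$. Truncate $g$ to $[-\Lambda,\Lambda]$, and then mollify at scale $1/\Lambda$. The result is $C\Lambda^2$-Lipschitz, and it differs from $g$ by at most
$$W^a\mathbf 1\{W^a>\Lambda\}+CW^a\Lambda^{-\beta}\le CW^q\Lambda^{-c},\qquad c=\min(\beta,q/a-1).$$
Apply $(A_3)$ to this approximation with $\Lambda=\rho^{-k/3}$. This gives $|K^kg-\pi g|\le C\rho_1^kW^q$ for some $\rho_1<1$.

We also have $|K^kg-\pi g|\le\lambda^{ka/q}W^a+C$. Combining the two bounds and using $\min(x,1)\le x^{a/q}$, we get
$$|K^kg-\pi g|\le\lambda^{ka/q}W^a+C\min(\rho_1^kW^q,1)\le C\rho_2^kW^a$$
for some $\rho_2<1$.

Let $B=\mathbb E\ell(\xi)^{a+1}$. By this bound and (7),
$$\frac{|K^kg(\theta)-K^kg(\theta')|}{W(\theta)^a+W(\theta')^a}\le\min\big\{B^k\min(1,\|\theta-\theta'\|)^\beta,\ C\rho_2^k\big\}.$$
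Use $\min(x,y)\le x^sy^{1-s}$, with $s\in(0,1)$ so small that $B^s\rho_2^{1-s}<1$. Then $\|K^kg-\pi g\|_{a,s\beta}$ decays geometrically, and we can sum over $k$. ∎

The next lemma controls empirical fluctuations uniformly over $\mathbb R^p$.

**Lemma 2.** *Let $\phi(\theta;x_1,\dots,x_k)$ be measurable, with $\|\phi(\cdot;x_1,\dots,x_k)\|_{a,\beta}\le C\prod_l\ell(x_l)^{C}$. Put $Y_n=\int\phi\,d(P_n-P)^{k}$. Then $|Y_n|_{a+\tau}=O_P(n^{-k/2})$ for every $\tau>0$.*

*Proof.* Let $\tilde\phi$ be $\phi$ centered under $P$ in each of its $k$ data arguments. It obeys the same kind of bound, and
$$Y_n=n^{-k}\sum_{i_1,\dots,i_k}\tilde\phi(\cdot\,;X_{i_1},\dots,X_{i_k}).$$
Let $m$ be even, and expand the $m$-th power of a value or an increment of $Y_n$. A term has mean zero if some index occurs exactly once. There are $O(n^{km/2})$ other terms, and $\ell$ has all moments. So for $\theta,\theta'$ in the unit cube with corner $o\in\mathbb Z^p$,
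$$\|Y_n(\theta)\|_{L^m}\le B,\qquad \|Y_n(\theta)-Y_n(\theta')\|_{L^m}\le B\|\theta-\theta'\|^\beta,\qquad B=Cn^{-k/2}W(o)^a.$$

When $m\beta>p$, Kolmogorov's criterion [RY99, Theorem I.2.1] shows that the supremum of $|Y_n|$ over the cube has $L^m$ norm at most $CB$. Therefore
$$\mathbb E|Y_n|_{a+\tau}^m\le Cn^{-km/2}\sum_{o\in\mathbb Z^p}W(o)^{-m\tau}.$$
The sum is finite once $m\tau>p$. ∎

We apply Lemma 2 to batches by writing $P_n=P+(P_n-P)$ in each coordinate. Every term of $P_n^S-P^S$ then has at least one factor $P_n-P$, and the factors $P$ are integrated out first.

We can now solve the Poisson equation of the actual run approximately.

**Lemma 3.** *Fix an integer $r\ge2$ and $0<\tau\le q-1$. There are a number $\mu_n$ and functions $\hat u$ and $e$, all determined by the data, such that*
$$h-\mu_n=\hat u-\hat K\hat u+e,\tag{8}$$
$$|\hat u-u|_{1+\tau}=O_P(n^{-1/2}),\qquad |e|_{1+\tau}=O_P(n^{-r/2}),\qquad \mu_n=\pi h+P_n\psi+O_P(n^{-1}).$$

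*Proof.* Put $e_0=h$ and $e_{j+1}=(\hat K-K)\,\mathcal Ue_j$. By Lemma 1 and Fubini's theorem,
$$e_j=\int K_{\xi_j}\mathcal U\cdots K_{\xi_1}\mathcal Uh\ \prod_{l=1}^jd(P_n^S-P^S)(\xi_l).$$
By Lemma 1 and (7), the integrand has $\|\cdot\|_{1,\beta}$ norm at most $C\prod_l\ell(\xi_l)^2$, for some $\beta>0$ depending on $j$. The same holds after one more application of $\mathcal U$. By Lemma 2, both $|e_j|_{1+\tau}$ and $|\mathcal Ue_j|_{1+\tau}$ are $O_P(n^{-j/2})$.

Now $(I-\hat K)\,\mathcal Ue_j=e_j-\pi e_j-e_{j+1}$. Summing over $j<r$ gives (8) with
$$\hat u=\sum_{j<r}\mathcal Ue_j,\qquad \mu_n=\sum_{j<r}\pi e_j,\qquad e=e_r.$$
In $\pi e_1=\int\pi(K_\xi u)\,d(P_n^S-P^S)$, the terms with exactly one factor $P_n-P$ add up to $P_n\psi$. The other terms are $O_P(1/n)$ by Lemma 2, and so is $\pi e_j$ for $j\ge2$. ∎

*Good data sets.* Fix $\tau>0$ with $2+2\tau\le q$ and $q/(4\tau)\ge L+1$, and fix $r>2L$. Choose $\beta_0$ with $\|u\|_{1,\beta_0}<\infty$. Choose $\beta_1\le\beta_0$ so that Lemma 1 holds with $(\beta,\beta')=(\beta_0,\beta_1)$ for both $a=1$ and $a=2$.

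There is a deterministic sequence $\delta_n\to0$ such that, with probability tending to one, the data satisfy:

- $(E_1)$ $P_n\ell^{q+4}\le C$ and $|P_n\psi|+|P_n\psi^2-\gamma^2|\le\delta_n$.
- $(E_2)$ $|\hat u-u|_{1+\tau}\le\delta_n$ and $|e|_{1+\tau}\le n^{-L}$.
- $(E_3)$ $|(\hat K-K)W^q|_{q+\tau}\le n^{-1/3}$.
- $(E_4)$ $|(\hat K-K)g|_{a+\tau}\le\delta_n\|g\|_{a,\beta_1}$ for $a=1,2$ and all $g$.
- $(E_5)$ $\int\big(\int K_{(x,\zeta)}u\ d(P_n^{S-1}-P^{S-1})(\zeta)\big)^2dP_n(x)\le\delta_n^2W^{2+2\tau}$.

Since $|\psi|\le C\ell$, the law of large numbers gives $(E_1)$. Lemma 3 gives $(E_2)$. Lemma 2 gives $(E_3)$, and also $(E_5)$ after expanding the square and using (7).

For $(E_4)$, the unit ball of $\|\cdot\|_{a,\beta_1}$ is totally bounded in $|\cdot|_{a+\tau}$, by the Arzelà–Ascoli theorem and $W\to\infty$. By $(A_1)$, the operators $K$ and $\hat K$ have norm $O_P(1)$ for $|\cdot|_{a+\tau}$. So it suffices to apply Lemma 2 on finite nets.

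From now on we condition on an arbitrary sequence of such data sets. Expectations refer to the algorithm, until we remove the conditioning. Note that $(E_1)$ gives $\hat KW^a\le CW^a$ for $a\le q$.

*Resets.* On the set $\{W\le n^{1/(4\tau)}\}$, $(A_2)$ and $(E_3)$ give $\hat KW^q\le(\lambda+n^{-1/12})W^q+C$. Modify the chain so that it returns to $\theta_0$ whenever an update lands outside this set. For large $n$, induction on $j$ gives
$$\mathbb EW(\theta_j)^q\le C,\qquad \mathbb EW(F(\theta_{j-1},\xi_j))^q\le C.\tag{9}$$
By Markov's inequality, a reset occurs by time $T$ with probability at most $CTn^{-q/(4\tau)}\le C/n$. It therefore suffices to analyze the modified chain, which we still call $\theta_j$.

**Lemma 4.** *There is $\omega>0$ such that, for $a\in\{1,2\}$, $\|g\|_{a,\beta_0}\le1$ and $0\le s<s+k\le T$,*
$$\Big\|\frac1k\sum_{j=s}^{s+k-1}g(\theta_j)-\pi g\Big\|_{L^{2/a}}\le Ck^{-\omega}+o(1).$$
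*The $o(1)$ term tends to zero as $n\to\infty$, uniformly in $g$, $s$ and $k$.*

*Proof.* Let $w=\mathcal Ug$. When there is no reset, the sum of $g(\theta_j)-\pi g$ over the window equals
$$w(\theta_s)-w(\theta_{s+k})+\sum_{j=s+1}^{s+k}\big(K_{\xi_j}w-\hat Kw\big)(\theta_{j-1})+\sum_{j=s}^{s+k-1}(\hat K-K)w(\theta_j).$$
By (9), the first two terms and the martingale differences are bounded in $L^{q/a}$. Since $q/a>1$, Burkholder's inequality bounds their total by $Ck^{1-\omega}$. The last sum has $L^{2/a}$ norm at most $Ck\delta_n$, by $(E_4)$ and $2+2\tau\le q$.

Finally, the average in the statement is bounded in $L^{q/a}$. By Hölder's inequality, the reset event contributes $o(1)$. ∎

*Reduction to martingales.* Define
$$D_j=(K_{\xi_j}u-\hat Ku)(\theta_{j-1}),\qquad M_i=\sqrt{S/t}\sum_{j\in J_i}D_j,\qquad Z_i=\sqrt{St}\,(\bar h^{(i)}-\mu_n).$$
Define $\tilde D_j$ like $D_j$, with $\hat u-u$ in place of $u$. Both are martingale differences, with $\|D_j\|_{L^q}\le C$ and $\|\tilde D_j\|_{L^2}\le C\delta_n$. When there is no reset, (8) gives
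$$Z_i-M_i=\sqrt{\frac St}\Big[\sum_{j\in J_i}\tilde D_j+\big(\hat K\hat u(\theta_{s_i})-\hat K\hat u(\theta_{s_i+t})\big)+\sum_{j\in J_i}e(\theta_j)\Big].\tag{10}$$
The right side has $L^2$ norm at most $C(\delta_n+t^{-1/2}+\sqrt t\,n^{-L})$, which tends to zero. Also $R^{-1}\sum_iM_i\to0$ in $L^2$. With $\bar Z=R^{-1}\sum_iZ_i$, it follows that
$$\frac1R\sum_i(Z_i-\bar Z-M_i)^2\to0\quad\text{in probability.}\tag{11}$$

Let $\mathcal F_j$ be generated by the first $j$ batches. The function $g_0=S(K(u^2)-(Ku)^2)$ has finite $\|\cdot\|_{2,\beta_0}$ norm, and $\pi g_0=\sigma^2$. By $(E_4)$, the quantity $S\,\mathbb E[D_j^2\mid\mathcal F_{j-1}]$ differs from $g_0(\theta_{j-1})$ by at most $C\delta_nW(\theta_{j-1})^{2+\tau}$. So Lemma 4 gives
$$\max_i\ \mathbb E\Big|\frac St\sum_{j\in J_i}\mathbb E[D_j^2\mid\mathcal F_{j-1}]-\sigma^2\Big|\to0.\tag{12}$$

*Proof of (b).* Let $\varphi$ be bounded and Lipschitz, with mean $\bar\varphi$ under $\mathcal N(0,\sigma^2)$. We claim that
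$$\max_i\mathbb E\big|\mathbb E[\varphi(M_i)\mid\mathcal F_{s_i}]-\bar\varphi\big|\to0.$$
Suppose not. Then along a subsequence there are indices $i$ and events in $\mathcal F_{s_i}$, of probability bounded below, on which the difference has one sign and is bounded away from zero. Conditionally on these events, the $D_j$ with $j\in J_i$ are still martingale differences. They are still bounded in $L^q$ and still satisfy (12). This contradicts the martingale central limit theorem.

The variables $\varphi(M_i)-\mathbb E[\varphi(M_i)\mid\mathcal F_{s_i}]$ are bounded martingale differences. Hence $R^{-1}\sum_i\varphi(M_i)\to\bar\varphi$ in probability.

Burkholder's inequality gives $\|M_i\|_{L^q}\le C$. So the differences $M_i^2-\mathbb E[M_i^2\mid\mathcal F_{s_i}]$ are bounded in $L^{q/2}$, and their average tends to zero. By (12), $R^{-1}\sum_iM_i^2\to\sigma^2$ in probability. Since $\sqrt n(h^{(i)}-\hat h)=Z_i-\bar Z$, part (b) follows from (11).

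*Proof of (a).* We have $\sqrt n(\hat h-\mu_n)=\sqrt{\kappa_n/R}\,\sum_iZ_i$. The three terms of (10) contribute to this expression at most $C\delta_n$, $C\sqrt n/t$ and $Cn^{1/2-L}$ in $L^2$. If $d=0$, the middle terms telescope and contribute at most $C\sqrt n/(Rt)$. By (5), all contributions vanish in either case.

The martingale central limit theorem and (12) now give $\sqrt n(\hat h-\mu_n)\Rightarrow\mathcal N(0,\kappa\sigma^2)$.

We now remove the conditioning. The limit holds along every sequence of good data sets. So the characteristic function of $\sqrt n(\hat h-\mu_n)$ given the data converges in probability to that of $\mathcal N(0,\kappa\sigma^2)$. By Lemma 3, $\sqrt n(\mu_n-\pi h)$ is a function of the data and converges in law to $\mathcal N(0,\gamma^2)$. The two terms are thus asymptotically independent, which proves (a). ∎

### B.2 Proof of Theorem 2

We condition on good data sets again, give the replay the same reset rule, and mark its variables with primes. The two runs are exchangeable, so Section B.1 applies to both. By (11) and Theorem 1, it suffices to prove that
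$$R^{-1}\sum_iM_iM_i'\to\gamma^2\quad\text{in probability.}$$

Let $\mathcal H_i$ be the history of both runs up to time $s_i$, and let $\mathcal M_i$ be the multiset of indices in segment $i$. Put $\psi_n=\psi-P_n\psi$ and
$$\Psi_i=(St)^{-1/2}\sum_{j\in J_i}\sum_{x\in\xi_j}\psi_n(x).$$
The variable $\Psi_i$ is a function of $\mathcal M_i$, so it is the same for both runs.

**Lemma 5.** $\max_i\big\|\mathbb E[M_i\mid\mathcal H_i,\mathcal M_i]-\Psi_i\big\|_{L^2}\to0$.

*Proof.* We have $M_i-\Psi_i=\sqrt{S/t}\sum_{j\in J_i}N_j$, where
$$N_j=D_j-S^{-1}\sum_{x\in\xi_j}\psi_n(x)$$
are martingale differences bounded in $L^2$. Fix $k$. Starting from the end of $J_i$, cut it into blocks of $k$ steps. Fewer than $k$ steps remain, and they contribute at most $C\sqrt{k/t}$.

Consider the $m$-th block from the end, say $\{s+1,\dots,s+k\}$, and let $N$ be the sum of its $N_j$. Let $\mathcal F$ be generated by $\mathcal H_i$ and the indices of the first run up to time $s$. Given $\mathcal F$, the variable $N$ is a centered function of $\nu=kS$ draws. These are the first $\nu$ of the $m\nu$ i.i.d. draws left in the segment.

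Let $U$ be the conditional expectation of $N$ given $\mathcal F$ and the multiset of those $m\nu$ draws. This conditioning is finer than $(\mathcal H_i,\mathcal M_i)$, so it suffices to bound $\|U\|_{L^2}$.

Given $\mathcal F$, the variable $U$ is a U-statistic of order $\nu$. Its symmetrized kernel has first projection $\Pi/\nu$, where
$$\Pi(x)=\sum_{l=1}^{\nu}\mathbb E[N\mid\mathcal F,\ l\text{-th draw}=x].$$
Two uniform $\nu$-subsets of $m\nu$ points intersect with probability at most $\nu/m$. They share at least two points with probability at most $\nu^2/m^2$. Expanding $U^2$ over pairs of subsets therefore gives
$$\mathbb EU^2\le\frac{\mathbb E[P_n\Pi^2]}{m\nu}+\frac{\nu^2}{m^2}\,\mathbb EN^2.\tag{13}$$

Next we bound $\Pi$. Fixing a draw of step $j$ leaves the mean of $N_{j'}$ equal to zero for every $j'\ne j$. For $j'<j$ this follows from independence, and for $j'>j$ from the martingale property. Hence
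$$\Pi(x)=S\,\mathbb E\Big[\sum_{j=s}^{s+k-1}\hat g_x(\theta_j)\,\Big|\,\mathcal F\Big],\qquad \hat g_x=\int K_{(x,\zeta)}u\,dP_n^{S-1}(\zeta)-\hat Ku-\frac{\psi_n(x)}S.$$

Define $g_x$ in the same way from $P$, $K$ and $\psi$. Then $\pi g_x=0$ by (3), and $\|g_x\|_{1,\beta_0}\le C\ell(x)^2$ by (7). By $(E_1)$, $(E_4)$ and $(E_5)$,
$$\int(\hat g_x-g_x)^2\,dP_n(x)\le C\delta_n^2W^{2+2\tau}.$$
Apply Lemma 4 to each $g_x$, and use (9) and $P_n\ell^4\le C$. This gives $(\mathbb E[P_n\Pi^2])^{1/2}\le Ck(k^{-\omega}+o(1))$. By (13),
$$\|U\|_{L^2}\le C\sqrt{k/m}\,\big(k^{-\omega}+o(1)\big)+C_k/m,$$
where only $C_k$ depends on $k$.

Sum over $m\le t/k$ and multiply by $\sqrt{S/t}$. The norm in the lemma is at most
$$Ck^{-\omega}+o(1)+C_k(1+\log t)/\sqrt t.$$
Let $n\to\infty$ and then $k\to\infty$. ∎

Given $\mathcal H_i$ and $\mathcal M_i$, the two orderings are independent, and so are $M_i$ and $M_i'$. Moreover, $\mathbb E[\Psi_i^2\mid\mathcal H_i]=P_n\psi_n^2\to\gamma^2$. Lemma 5 for both runs and the Cauchy–Schwarz inequality give
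$$\max_i\mathbb E\big|\mathbb E[M_iM_i'\mid\mathcal H_i]-\gamma^2\big|\to0.$$
The variables $M_iM_i'-\mathbb E[M_iM_i'\mid\mathcal H_i]$ are martingale differences bounded in $L^{q/2}$. Their average therefore tends to zero, which proves the theorem. ∎

### B.3 Proofs of Corollary 2 and Proposition 1

We use Harris' theorem in the form of [HM11]. Suppose a kernel $Q$ satisfies $QW\le\lambda_1W+C_1$ with $\lambda_1<1$. Suppose also that $Q(\theta,\cdot)\ge c\mu$ on $\{W\le C_2\}$, where $c>0$, $\mu$ is a probability measure and $C_2>2C_1/(1-\lambda_1)$. Then $Q$ has a unique invariant law $\pi$, and $|Q^kg-\pi g|\le C\rho^kW$ whenever $|g|\le W$. The constants $C$ and $\rho<1$ depend only on $\lambda_1,C_1,C_2$ and $c$.

*Proof of Corollary 2.* In both models the gradient has norm at most $C\|z\|$ and is $C\|z\|^2$-Lipschitz. So $(A_1)$ holds with $W=e^{c_0\|\theta\|}$ for any $c_0>0$.

*Drift.* Let $\|\theta\|\to\infty$ with $\theta/\|\theta\|\to v$. By Fatou's lemma, the lower limit of $\theta^\top\mathbb E\nabla f(\theta;X)/\|\theta\|$ is at least $c\,\mathbb E|v^\top z|$ in robust regression, where $c=\liminf_{s\to\infty}\chi(s)$. In logistic regression it is at least $\mathbb E\max(-yv^\top z,0)$. By the density assumption, both bounds are positive uniformly over unit vectors $v$.

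The step $\Delta=F(\theta,\xi)-\theta$ satisfies
$$\|\theta+\Delta\|-\|\theta\|\le\frac{\theta^\top\Delta}{\|\theta\|}+\frac{\|\Delta\|^2}{2\|\theta\|}.$$
So outside some ball, the left side has mean at most $-c_1<0$. Using $e^x\le1+x+x^2e^{|x|}$, we get $KW^3\le(1-3c_0c_1+Cc_0^2)W^3$ there, for $c_0\le1$. Inside the ball $KW^3$ is bounded. A small $c_0$ gives $(A_2)$ with $q=3$.

*Minorization.* Let $\theta$ range over a fixed ball. In robust regression, condition on a value of $\epsilon$ with $|\chi(\epsilon)|\ge2c$. For small $c>0$, such values have positive probability. In logistic regression, rename $yz$ as $z$.

In both cases the gradient has the form $z\varphi(z)$. On a small ball $\|z\|\le c'$, the scalar $\varphi$ is uniformly Lipschitz and $|\varphi|\ge c$. By the intermediate value theorem on each diameter, the image of this ball contains the ball of radius $cc'$. A Lipschitz map increases volume by at most a constant factor. So the law of the gradient dominates a multiple of Lebesgue measure near the origin. By convolution, the same holds for $\Delta$, uniformly in $\theta$.

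We can chain such steps along the line segment from $\theta$ to the origin. Thus, for every ball, there is $k$ such that $K^k(\theta,\cdot)$ dominates a fixed multiple of Lebesgue measure near the origin, for all $\theta$ in that ball. All powers $K^k$ with $k\ge1$ satisfy $K^kW\le\lambda^{1/3}W+C_1$, with one constant $C_1$. Harris' theorem for a suitable power gives $(A_3)$. It also shows that $\pi$ dominates a multiple of Lebesgue measure near the origin.

*Nondegeneracy.* Suppose $\sigma=0$ for $h=v^\top\theta$. Then for $\pi$-almost every $\theta$, we have $u(\theta+\Delta)=Ku(\theta)$ almost surely. Since $u$ is continuous and $0$ lies in the support of $\Delta$, it follows that $h-\pi h=u-Ku=0$ $\pi$-almost everywhere. Hence $v=0$.

*Symmetry.* In robust regression, changing the signs of $\theta-\theta^\star$ and $\epsilon$ changes the sign of the gradient. So $K$ commutes with reflection in $\theta^\star$, and its unique invariant law has mean $\theta^\star$. In logistic regression, the same argument applies to the signs of $\theta_j$ and $z_j$. That reflection also preserves the strictly convex, coercive risk, so $\theta^\star_j=0$. ∎

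*Proof of Proposition 1.* At $\theta^\star$ the risk has Hessian $\delta I$, and the gradient has covariance $(1-\delta)I$. This gives the sandwich.

The mean gradient is a mixture of three fixed functions, one for each value of $\epsilon$. Each satisfies the drift bound above. The minorization uses only the event $|\epsilon|=2$, which has probability at least $1/2$. So $W$ and the constants in $(A_2)$ and $(A_3)$ can be chosen independently of $\delta$. For unit $v$, this gives $|u|\le CW$, and hence $\sigma^2\le S\,\pi(u^2)\le C$ uniformly in $\delta$. ∎
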